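# On the Longest Safe Horizon of Lookahead in Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lookahead stops moving whenever its base dynamics returns to the starting point after $k$ steps, whether or not that point is an equilibrium. We determine when such returns appear for multiplicative weights in zero-sum matrix games with a unique equilibrium. Let $\eta$ be the learning rate and $\sigma_{\max}$ the fastest frequency at the equilibrium. We prove that, in every dimension, all closed replicator orbits around the equilibrium have period greater than $2\pi/\sigma_{\max}$. Consequently, for any horizon $k\eta<2\pi/\sigma_{\max}$, Lookahead converges linearly from any fully mixed start once $\eta$ is small enough. This range can exceed the one given by the Lipschitz constant by an unbounded factor, and it is sharp. At every longer horizon, alternating updates have fixed points that are not equilibria. Just above the threshold, simultaneous updates are generically trapped from an open set of starts.

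## 1 INTRODUCTION

Learning dynamics often rotate around the equilibrium of a game instead of approaching it (Mertikopoulos et al., 2018; Bailey and Piliouras, 2018). Lookahead (Zhang et al., 2019) turns this rotation into progress. It runs $k$ steps of a base method and then moves to a point on the chord joining the first and last iterates. The method is effective in GAN training, where $k$ can be in the thousands (Chavdarova et al., 2021).

Ha and Kim (2022) explained this effect through the eigenvalues at a stationary point. For bilinear games, they proved that Lookahead with alternating gradient descent converges globally except at isolated resonances. They also showed that Lookahead can stabilize undesirable stationary points, and they ruled this out in a class of games whose stationary points are all Nash equilibria.

However, a fixed point of Lookahead need not be stationary at all. If the base trajectory closes up after $k$ steps, the chord has length zero. In a bilinear game this takes a coincidence, because the speed of rotation does not depend on the amplitude. In a nonlinear game, some distant orbit may close up at exactly the horizon $T=k\eta$. *How far can one look ahead before such an orbit appears?* We answer this question for matrix games played with multiplicative weights (MW). Our contributions are as follows:

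- We prove that the linearization at the equilibrium bounds the period of every closed orbit around it, however large. This yields global convergence of Lookahead for all horizons below the first local resonance $T^*=2\pi/\sigma_{\max}$.

- We show that $T^*$ is a true threshold. Beyond it, the equilibrium is again locally attracting at almost every horizon, but Lookahead acquires spurious fixed points and spurious attractors.

Table 1 lists the results. Appendix A collects standard facts, and Appendix B contains all proofs.

Table 1: **Summary of the results.** The game has a unique equilibrium, which is not pure in the last three rows. Safe and trapping horizons are defined in Definitions 2 and 3.

| Dynamics | Horizon | Games | Outcome | Result |
|---|---|---|---|---|
| Replicator | $T\le T^*$ | All | No closed orbit of period $T$ around the equilibrium | Theorem 3 |
| LA-MW$_{\rm Sim}$, LA-MW$_{\rm Alt}$ | $T<T^*$ | All | Safe, with a linear rate | Theorem 4 |
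| LA-MW$_{\rm Alt}$ | Every $T>T^*$ | All | Non-equilibrium fixed points | Theorem 5 |
| LA-MW$_{\rm Sim}$ | $T$ slightly above $T^*$ | Almost all | Trapping | Theorem 8 |
| LA-MW$_{\rm Sim}$ | Almost every large $T$ | Almost all | Trapping | Theorem 8 |

## 2 PRELIMINARIES

### 2.1 Matrix Game Optimization

We study the game
$$\min_{\mathbf x\in\Delta_m}\max_{\mathbf y\in\Delta_n}\ \mathbf x^T\mathbf A\mathbf y\tag{1}$$
on the set $\mathcal Z=\Delta_m\times\Delta_n$ of mixed profiles $\mathbf z=(\mathbf x,\mathbf y)$. **We assume throughout that the Nash equilibrium $\mathbf z^*=(\mathbf x^*,\mathbf y^*)$ is unique**, which holds for almost every $\mathbf A$. Adding a constant to all entries of $\mathbf A$ changes none of the dynamics below, so we normalize the value of the game to zero.

We index the actions of both players by $a\in\{1,\dots,m+n\}$. The payoff of action $a$ is $(\mathbf K\mathbf z)_a$, where
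$$\mathbf K\overset{\rm def}{=}\begin{bmatrix}\mathbf 0&-\mathbf A\\ \mathbf A^T&\mathbf 0\end{bmatrix}.$$
A profile is an equilibrium exactly when $\mathbf K\mathbf z\le\mathbf 0$. Let $S$ be the support of $\mathbf z^*$. By strict complementarity (Bohnenblust et al., 1950), $(\mathbf K\mathbf z^*)_a=0$ for $a\in S$, and $\delta_a\overset{\rm def}{=}-(\mathbf K\mathbf z^*)_a>0$ for $a\notin S$. We write $\|\mathbf A\|_{\max}$ for the largest absolute entry of $\mathbf A$, and we measure progress by the divergence
$$V(\mathbf z)\overset{\rm def}{=}\sum_{a\in S}z_a^*\log(z_a^*/z_a).$$

**Definition 1** (Frequencies). *The frequencies $\sigma_{\max}=\sigma_1\ge\dots\ge\sigma_d>0$ of the game are the nonzero singular values of*
$$\mathbf M\overset{\rm def}{=}\operatorname{diag}(\mathbf x^*)^{1/2}\,\mathbf A\,\operatorname{diag}(\mathbf y^*)^{1/2}.$$
*The critical horizon is $T^*\overset{\rm def}{=}2\pi/\sigma_{\max}$. For a pure equilibrium, $d=0$ and $T^*=\infty$.*

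Below, $\mathbf z\oplus\mathbf u$ denotes the profile with entries proportional to $z_ae^{u_a}$, normalized for each player. In other words, $\mathbf u$ is added to the logits.

**Multiplicative Weights (MW)** with a learning rate $\eta>0$ has the simultaneous dynamics $F_{\rm Sim}(\mathbf z)=\mathbf z\oplus\eta\mathbf K\mathbf z$. Its alternating dynamics $F_{\rm Alt}$ is
$$\mathbf x^+=\mathbf x\oplus(-\eta\mathbf A\mathbf y),\qquad \mathbf y^+=\mathbf y\oplus\eta\mathbf A^T\mathbf x^+.$$
In the logits $(\mathbf p_1,\mathbf p_2)$, these are simultaneous and alternating gradient descent for the smooth game with costs $\mathbf p_1^T\mathbf A\operatorname{softmax}(\mathbf p_2)$ and $-\mathbf p_2^T\mathbf A^T\operatorname{softmax}(\mathbf p_1)$. Any stationary point of that game represents $\mathbf z^*$.

**Lookahead (LA)** with a period $k$ and a rate $\alpha\in(0,1)$ interpolates the logits. Write $F^k(\mathbf z)=\mathbf z\oplus\mathbf u_k(\mathbf z)$, where $\mathbf u_k$ is the sum of the $k$ payoff increments. Then
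$$\mathbf z^{(t+1)}=G_k(\mathbf z^{(t)})\overset{\rm def}{=}\mathbf z^{(t)}\oplus\alpha\,\mathbf u_k(\mathbf z^{(t)}).\tag{2}$$
We call $T=k\eta$ the *horizon*.

**Replicator dynamics** is the limit of MW as $\eta\to0$. Its flow satisfies
$$\Phi_T(\mathbf z)=\mathbf z\oplus\mathbf u(\mathbf z),\qquad \mathbf u(\mathbf z)\overset{\rm def}{=}\int_0^T\mathbf K\Phi_t(\mathbf z)\,dt.$$
At a fixed horizon, $G_k$ tends to $G(\mathbf z)\overset{\rm def}{=}\mathbf z\oplus\alpha\mathbf u(\mathbf z)$ as $k\to\infty$.

**Definition 2** (Safe horizon). *Given a base dynamics and a rate $\alpha$, a horizon $T$ is safe if the following holds for every compact set of fully mixed profiles. For all large enough $k$, Lookahead with $\eta=T/k$ converges to $\mathbf z^*$ from every point of the set.*

### 2.2 Related Work

For simultaneous gradient descent, the local guarantee of Ha and Kim (2022) limits $k$ so that no eigenvalue is rotated too far. At the equilibrium of Equation 1, this limit tends to $k\eta<T^*$ as $\eta\to0$. Later global guarantees rely on operator monotonicity. Pethick et al. (2023) treat quasi-nonexpansive base methods, as well as gradient descent with $k=2$ in cohypomonotone problems. Sanyal et al. (2026) give a condition on $\eta L$ for monotone $L$-Lipschitz games. The logit field of MW is not monotone in general, and our threshold involves no global Lipschitz constant.

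The replicator dynamics of zero-sum games is Hamiltonian (Hofbauer, 1996), and its interior closed orbits have equilibrium time averages (Hofbauer and Sigmund, 1998). Simultaneous MW moves away from a fully mixed equilibrium (Bailey and Piliouras, 2018), while alternating MW is a symplectic discretization (Wibisono et al., 2022). Optimistic MW converges when the equilibrium is unique (Daskalakis and Panageas, 2019; Wei et al., 2021). We borrow from Daskalakis and Panageas the scheme of decreasing $V$ until a local contraction takes over.

The closest period bounds we know of are of two kinds. Yorke (1969) proved that closed orbits of an $L$-Lipschitz field have period at least $2\pi/L$. For the planar Lotka–Volterra system, the period increases with the amplitude (Rothe, 1985; Waldvogel, 1986), so the linearization gives the sharp bound. We are not aware of an earlier bound by the linearization in higher dimensions.

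Lastly, Hsieh et al. (2021) construct spurious attractors that algorithms inherit from the gradient flow, and Letcher (2021) notes that extragradient can converge to non-stationary points at large learning rates. The attractors found here exist at arbitrarily small learning rates, near orbits that do not attract the flow.

## 3 THE PERIOD BOUND

We begin with a game whose closed orbits can be computed.

**Example 1** (Matching Pennies). *Let $\mathbf x^T\mathbf A\mathbf y=s_1s_2$, where $s_1=x_1-x_2$ and $s_2=y_1-y_2$. Then $T^*=2\pi$, and the flow is*
$$\dot s_1=-(1-s_1^2)s_2,\qquad \dot s_2=(1-s_2^2)s_1.$$
*On the orbit $(1-s_1^2)(1-s_2^2)=1-\kappa^2$ with $\kappa\in(0,1)$, we have $\dot s_1^2=(1-s_1^2)(\kappa^2-s_1^2)$. Its period is*
$$4\int_0^{\pi/2}(1-\kappa^2\sin^2\phi)^{-1/2}\,d\phi,$$
*which increases from $2\pi$ to $\infty$. Hence $G$ fixes a whole curve of non-equilibrium profiles for every $T>2\pi$.*

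The next proposition shows that closed orbits are the only obstacle to progress.

**Proposition 1** (Descent). *If $V(\mathbf z)<\infty$, then $V(G(\mathbf z))\le V(\mathbf z)$, with equality if and only if $\Phi_T(\mathbf z)=\mathbf z$.*

In larger games, the flow can rotate much faster near a face of $\mathcal Z$ than at $\mathbf z^*$, so no pointwise comparison with the linearization is available. We use instead that a closed orbit plays each action with average probability $z_a^*$. The following inequality turns this information about averages into information about speed. A hat denotes Fourier coefficients.

**Lemma 2** (Fourier inequality). *Let $\varphi$ be a smooth positive periodic function. Then*
$$\sum_{l\ge1}|\hat\varphi(l)|^2\ \le\ \hat\varphi(0)\sum_{l\ge1}l\,\widehat{\log\varphi}(l)\,\overline{\hat\varphi(l)},$$
*where the right side is real. Equality implies that $\hat\varphi(l)=\hat\varphi(0)\,b^l$ for some $b\in\mathbb C$ and all $l\ge0$.*

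The constant is the mean of $\varphi$, whereas a pointwise argument would give its maximum. The proof factors $\varphi$ and applies a Cauchy–Schwarz estimate that Gérard and Lenzmann (2024) and Badreddine (2024) used for the Calogero–Moser Schrödinger equation. Applying the lemma to the probability of each action gives our main tool.

**Theorem 3** (Period bound). *If $V(\mathbf z)<\infty$, $\mathbf z\ne\mathbf z^*$, and $\Phi_T(\mathbf z)=\mathbf z$ for some $T>0$, then $T>T^*$.*

## 4 GLOBAL CONVERGENCE

Proposition 1 and Theorem 3 together make the local bound on the horizon a global one.

**Theorem 4** (Global convergence). *Let $0<T<T^*$ and $\alpha\in(0,1)$. Then*
$$r_0\overset{\rm def}{=}\max\Big\{\max_{j\le d}|1-\alpha+\alpha e^{iT\sigma_j}|,\ \max_{a\notin S}e^{-\alpha T\delta_a}\Big\}<1,$$
*where empty maxima are zero. For every $R>0$ and $r\in(r_0,1)$, there are $k_0$ and $C$ such that LA-MW$_{\rm Sim}$ and LA-MW$_{\rm Alt}$ with $k\ge k_0$ and $\eta=T/k$ satisfy*
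$$\|\mathbf z^{(t)}-\mathbf z^*\|\le Cr^t\qquad\text{whenever }V(\mathbf z^{(0)})\le R.$$
*In particular, $T$ is safe for both base dynamics.*

The theorem places no condition on the ratio $\sigma_1/\sigma_d$, on $\alpha$, or on the support of the equilibrium. The uniform start is covered by $R=\log(mn)$. The constants $k_0$ and $C$ come from compactness and are not explicit.

**An example.** Consider hide-and-seek with $n\ge3$ locations, whose normalized matrix is $\mathbf A=\mathbf I_n-\mathbf 1\mathbf 1^T/n$. The equilibrium is uniform and all frequencies equal $1/n$, so $T^*=2\pi n$. The logit field has Lipschitz constant $1/2$, so Yorke's bound certifies only $T<4\pi$.

Fast oscillations do occur in this game. The face on which both players use the same two locations has closed orbits of period close to $4\pi$, and fully mixed trajectories can follow them for arbitrarily many turns. By Theorem 3, no such trajectory closes up within time $2\pi n$. The longer horizons are also useful: $T=\pi n$ and $\alpha=1/2$ give $r_0=0$, while $T<4\pi$ gives $r_0\ge1-O(n^{-2})$.

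## 5 THE RESONANCE EFFECT

In this section, $d\ge1$. The local part of the proof of Theorem 4 shows that $\mathbf z^*$ is locally attracting for large $k$ whenever no $T\sigma_j$ is a multiple of $2\pi$. Local analysis therefore sees $T^*$ as an isolated exception. The global picture is different.

**Spurious fixed points.** For alternating updates, we obtain an exact statement at every finite $k$. Its proof is a discrete version of the dual action principle of Clarke and Ekeland (1980).

**Theorem 5** (Spurious fixed points). *Let $k\ge2$ and $\eta\sigma_{\max}>2\sin(\pi/k)$. There is a profile $\mathbf z\ne\mathbf z^*$ with support $S$ that is fixed by LA-MW$_{\rm Alt}$ for every $\alpha$. It satisfies $z_a\ge e^{-2k\eta\|\mathbf A\|_{\max}}z_a^*$ for all $a$.*

The boundary $\eta\sigma_{\max}=2\sin(\pi/k)$ is the first resonance $k\arccos(1-\eta^2\sigma_{\max}^2/2)=2\pi$ excluded by Ha and Kim (2022, Corollary 6). In a bilinear game, the extra fixed points disappear as soon as this resonance is passed. In a matrix game they persist. Since $T>T^*$ implies $\eta\sigma_{\max}>2\pi/k>2\sin(\pi/k)$, we obtain the following.

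**Corollary 6** (Exact threshold). *Suppose $\mathbf z^*$ is fully mixed. For LA-MW$_{\rm Alt}$ with any $\alpha\in(0,1)$, every $T<T^*$ is safe and no $T>T^*$ is safe.*

**Spurious attractors.** Theorem 5 does not assert that its fixed points attract. For simultaneous updates, we show failure from an open set of starts that does not shrink with the learning rate.

**Definition 3** (Trapping horizon). *A horizon $T$ is trapping for $\alpha$ if there are a nonconstant closed replicator orbit $\Gamma$, a nonempty open set $U$ of fully mixed profiles, and constants $k_0,C$ with the following property. For all $k\ge k_0$, every trajectory of LA-MW$_{\rm Sim}$ with $\eta=T/k$ that starts in $U$ satisfies*
$$\limsup_{t\to\infty}\Big(\operatorname{dist}(\mathbf z^{(t)},\Gamma)+\|\mathbf z^{(t+1)}-\mathbf z^{(t)}\|\Big)\le C/\sqrt k.$$

A trapped trajectory barely moves, so it appears to have converged. Yet it remains a fixed distance from $\mathbf z^*$. Let $\mathcal Z_S$ denote the set of profiles with support exactly $S$.

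**Lemma 7** (Sufficient condition for trapping). *Let $\Gamma\subset\mathcal Z_S$ be a nonconstant closed orbit whose points are fixed by $\Phi_T$. Suppose the Jacobian of $\Phi_T|_{\mathcal Z_S}$ at a point of $\Gamma$ has exactly one Jordan block for the eigenvalue $1$, of size two. Suppose its other eigenvalues $\lambda$ satisfy $|1-\alpha+\alpha\lambda|<1$. Then $T$ is trapping for $\alpha$.*

The mechanism is a balance of two effects. If $V$ exceeds its value on $\Gamma$ by $e$, interpolation lowers $V$ by an amount of order $e^2$, while the $k$ simultaneous steps raise it by an amount of order $\eta$. The iterates therefore stall before they reach $\Gamma$. The Jordan block says that the period varies between neighboring orbits, and the strict inequality of Theorem 3 guarantees this near the equilibrium.

**Theorem 8** (Spurious attractors).

- *(a) If $\sigma_{\max}$ is a simple singular value, then for every $\alpha$ there is $\epsilon>0$ such that every $T\in(T^*,T^*+\epsilon)$ is trapping.*
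- *(b) If $\sigma_1,\dots,\sigma_d$ are linearly independent over $\mathbb Q$, then all large enough $T$ outside a countable set are trapping for every $\alpha$.*
- *(c) If $d=1$, then all $T>T^*$ outside a countable set are trapping for every $\alpha$.*

*The hypotheses of (a) and (b) hold for almost every payoff matrix whose equilibrium is not pure.*

In Matching Pennies the period has a positive derivative in $\kappa$, so the proof of (c) shows that every $T>2\pi$ is trapping. The duality gap $|s_1|+|s_2|$ is at least $\kappa$ on the orbit of period $T$, and $\kappa\to1$ as $T\to\infty$.

## 6 CONCLUSION

We found how far Lookahead can look ahead in a matrix game before closed orbits obstruct it. The answer is one full turn of the fastest mode at the equilibrium, even when the dynamics is much faster elsewhere. Several questions remain. For simultaneous updates with $d\ge2$, Theorem 8 does not cover intermediate horizons above $T^*$. We have not determined the stability of the fixed points in Theorem 5. An explicit bound on $k_0$ in Theorem 4 would also be useful.

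---

# Supplementary Material

## A USEFUL FACTS

### A.1 The Divergence

For $V(\mathbf z)<\infty$ and $\mathbf u\in\mathbb R^{m+n}$, direct substitution gives
$$V(\mathbf z\oplus\mathbf u)=V(\mathbf z)-\langle\mathbf z^*,\mathbf u\rangle+\log\sum_{a\le m}z_ae^{u_a}+\log\sum_{a>m}z_ae^{u_a}.\tag{3}$$
The second derivative of $s\mapsto V(\mathbf z\oplus s\mathbf u)$ is the sum of the variances of $\mathbf u$ under the two strategies in $\mathbf z\oplus s\mathbf u$. Hence this function is strictly convex unless $\mathbf u$ is constant on each player's support, that is, unless $\mathbf z\oplus\mathbf u=\mathbf z$.

Since $\mathbf K$ is skew-symmetric, Equation 3 also gives, along the flow,
$$\frac{d}{dt}V(\mathbf z)=\langle\mathbf z-\mathbf z^*,\mathbf K\mathbf z\rangle=\langle\mathbf K\mathbf z^*,\mathbf z\rangle=-\sum_{a\notin S}\delta_az_a\le0.\tag{4}$$

### A.2 Logit Coordinates on the Support

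Let $E$ be the space of vectors that vanish outside $S$ and whose entries sum to zero for each player. Let $\Pi$ be the orthogonal projector onto $E$. The map $\mathbf p\mapsto\mathbf z^*\oplus\mathbf p$ is an analytic diffeomorphism from $E$ onto $\mathcal Z_S$. In this chart, the operation $\oplus\,\mathbf u$ is translation by $\Pi\mathbf u$. We keep the names $F$, $\Phi_t$ and $G$ for the maps in the chart, where $G=(1-\alpha)\,\mathrm{id}+\alpha\Phi_T$.

Put $H(\mathbf p)\overset{\rm def}{=}V(\mathbf z^*\oplus\mathbf p)$. By Equation 3, $H$ is analytic with a positive definite Hessian, and $\nabla H(\mathbf p)=\mathbf z-\mathbf z^*$. Since $\Pi\mathbf K\mathbf z^*=\mathbf 0$, the flow on $\mathcal Z_S$ is
$$\dot{\mathbf p}=\mathbf v(\mathbf p)\overset{\rm def}{=}\Pi\mathbf K(\mathbf z-\mathbf z^*)=\Pi\mathbf K\,\nabla H(\mathbf p).\tag{5}$$

**Lemma A.1.**

1. *The skew-symmetric map $\Pi\mathbf K$ is invertible on $E$. Hence Equation 5 is a Hamiltonian system whose only rest point is $\mathbf 0$.*
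2. *The eigenvalues of $\nabla\mathbf v(\mathbf 0)$ are $\pm i\sigma_1,\dots,\pm i\sigma_d$.*
3. *If $\mathbf z\in\mathcal Z_S$ and $\Phi_T(\mathbf z)=\mathbf z$, then the time average $\bar{\mathbf z}=\frac1T\int_0^T\Phi_t(\mathbf z)\,dt$ equals $\mathbf z^*$.*

*Proof.* The vectors $\mathbf A^T\mathbf x^*$ and $\mathbf A\mathbf y^*$ vanish on the supports of $\mathbf y^*$ and $\mathbf x^*$. Hence, for $\mathbf h\in E$, the two blocks of $\mathbf K\mathbf h$ have mean zero under $\mathbf x^*$ and $\mathbf y^*$, respectively.

(1) If $\Pi\mathbf K\mathbf h=\mathbf 0$, then $\mathbf K\mathbf h$ is constant on each player's support, so it vanishes on $S$. As every $\delta_a$ is positive, $\mathbf K(\mathbf z^*+\epsilon\mathbf h)\le\mathbf 0$ for small $\epsilon$. Thus $\mathbf z^*+\epsilon\mathbf h$ is an equilibrium, and uniqueness gives $\mathbf h=\mathbf 0$.

(2) Let $\mathbf D=\operatorname{diag}(\mathbf z^*)$, and let $\mathbf C$ be the block-diagonal matrix with blocks $\operatorname{diag}(\mathbf x^*)-\mathbf x^*\mathbf x^{*T}$ and $\operatorname{diag}(\mathbf y^*)-\mathbf y^*\mathbf y^{*T}$. On $E$, the invertible map $\nabla\mathbf v(\mathbf 0)=\Pi\mathbf K\mathbf C$ is similar to $\mathbf C\Pi\mathbf K=\mathbf C\mathbf K=\mathbf D\mathbf K$. This is in turn similar to the restriction of
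$$\mathbf D^{1/2}\mathbf K\mathbf D^{1/2}=\begin{bmatrix}\mathbf 0&-\mathbf M\\ \mathbf M^T&\mathbf 0\end{bmatrix}\tag{6}$$
to $\mathbf D^{-1/2}E$, where the inverse is taken on $S$. The orthogonal complement of that space is spanned by $(\sqrt{\mathbf x^*},\mathbf 0)$, $(\mathbf 0,\sqrt{\mathbf y^*})$ and the coordinate vectors outside $S$. The matrix in Equation 6 annihilates all of these. So the restriction has exactly its nonzero eigenvalues $\pm i\sigma_j$.

(3) Integrating Equation 5 gives $\Pi\mathbf K(\bar{\mathbf z}-\mathbf z^*)=\mathbf 0$, and (1) applies. □

### A.3 Standard Results on Flows

**Lemma A.2** (Discretization). *Fix $T$ and let $\eta=T/k$. For both base dynamics, the estimates*
$$F^j=\Phi_{j\eta}+O(\eta)\quad(0\le j\le k),\qquad \mathbf u_k=\mathbf u+O(\eta),\qquad G_k=G+O(\eta)$$
*hold uniformly in the $C^1$ norm on $\mathcal Z$.*

*Proof.* The map $F$ preserves $\mathcal Z$ and is smooth in $(\mathbf z,\eta)$ near $\mathcal Z\times\{0\}$. At $\eta=0$ it is the identity, and its $\eta$-derivative is the replicator field. Thus $F=\Phi_\eta+O(\eta^2)$ in $C^1$. The discrete Grönwall inequality, applied to the iterates and then to their Jacobians, gives the first estimate. The second follows because $\mathbf u_k$ is a Riemann sum, and the third follows from Equation 2. □

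**Lemma A.3** (Lyapunov center theorem; Siegel and Moser, 1971, §16). *Suppose an analytic Hamiltonian system has a rest point $\mathbf 0$ with eigenvalues $\pm i\sigma_1,\dots,\pm i\sigma_d$, where $\sigma_1>0$ and $\sigma_j/\sigma_1\notin\mathbb Z$ for $j\ge2$. Then there are analytic functions $\mathbf p(s)$ and $\tau(s)$ near $s=0$ such that*
$$\mathbf p(0)=\mathbf 0,\qquad\mathbf p'(0)\ne\mathbf 0,\qquad\tau(0)=2\pi/\sigma_1,\qquad\Phi_{\tau(s)}(\mathbf p(s))=\mathbf p(s).$$

## B OMITTED PROOFS

### B.1 The Period Bound

*Proof of Proposition 1.* If $\Phi_T(\mathbf z)=\mathbf z$, then $\mathbf u(\mathbf z)$ is constant on each player's support, so $G(\mathbf z)=\mathbf z$. Otherwise, the strict convexity in Appendix A.1 and Equation 4 give
$$V(G(\mathbf z))<(1-\alpha)V(\mathbf z)+\alpha V(\Phi_T(\mathbf z))\le V(\mathbf z).\qquad\square$$

*Proof of Lemma 2.* Rescale time so that the period is $2\pi$. Define
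$$\psi(t)=\tfrac12\widehat{\log\varphi}(0)+\sum_{l\ge1}\widehat{\log\varphi}(l)\,e^{ilt},\qquad g=e^{\psi}.$$
Since $\psi+\bar\psi=\log\varphi$, we have $|g|^2=\varphi$. The function $g$ is smooth and has no negative frequencies, so $g=\sum_{j\ge0}g_je^{ijt}$. Using $\psi'\varphi=g'\bar g$ and Parseval's identity,
$$\sum_{l\ge1}l\,\widehat{\log\varphi}(l)\,\overline{\hat\varphi(l)}=\frac1{2\pi}\int_0^{2\pi}(-i\psi')\varphi\,dt=\frac1{2\pi}\int_0^{2\pi}(-ig')\bar g\,dt=\sum_{j\ge0}j|g_j|^2.$$
On the other hand, $\hat\varphi(l)=\sum_{j\ge0}g_{j+l}\bar g_j$ for $l\ge0$. The Cauchy–Schwarz inequality gives
$$|\hat\varphi(l)|^2\le\hat\varphi(0)\sum_{j\ge l}|g_j|^2.$$
Summing over $l\ge1$ proves the inequality. If equality holds, it holds for $l=1$. Then $g_{j+1}=bg_j$ for some $b$ and all $j$, so $\hat\varphi(l)=b^l\hat\varphi(0)$. □

*Proof of Theorem 3.* Let $\mathbf z(t)=\Phi_t(\mathbf z)$. The function $V(\mathbf z(t))$ is periodic, so Equation 4 forces $z_a(t)=0$ for $a\notin S$. The orbit therefore lies in $\mathcal Z_S$, and $d\ge1$ because $\mathbf z\ne\mathbf z^*$. Let $\mathbf p(t)$ be its logits, and expand in Fourier series with base frequency $\nu=2\pi/T$.

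By Lemma A.1, $\hat{\mathbf z}(0)=\mathbf z^*$. For $l\ge1$, the vector $\hat{\mathbf z}(l)$ lies in the complexification of $E$. Put
$$N\overset{\rm def}{=}\sum_{l\ge1}\sum_{a\in S}\frac{|\hat z_a(l)|^2}{z_a^*}.$$
Then $N>0$, since otherwise $\mathbf z(t)\equiv\mathbf z^*$.

For $a\in S$, we have $\log z_a(t)=\log z_a^*+p_a(t)-c(t)$, where the normalizer $c(t)$ depends only on the player who owns $a$. The entries of $\hat{\mathbf z}(l)$ sum to zero for each player, so the normalizers cancel in the sum below. Equation 5 gives $il\nu\,\hat{\mathbf p}(l)=\Pi\mathbf K\hat{\mathbf z}(l)$. Writing $\dagger$ for the conjugate transpose, we obtain for $l\ge1$
$$l\sum_{a\in S}\widehat{\log z_a}(l)\,\overline{\hat z_a(l)}=l\,\hat{\mathbf z}(l)^\dagger\hat{\mathbf p}(l)=\frac1\nu\,\hat{\mathbf z}(l)^\dagger(-i\mathbf K)\hat{\mathbf z}(l)\le\frac{\sigma_{\max}}\nu\sum_{a\in S}\frac{|\hat z_a(l)|^2}{z_a^*}.$$
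The last step uses that $-i\mathbf D^{1/2}\mathbf K\mathbf D^{1/2}$ is Hermitian with norm $\sigma_{\max}$, by Equation 6.

Now apply Lemma 2 to each $z_a$, divide by $\hat z_a(0)=z_a^*$, and sum over $a\in S$. This gives
$$N\le\frac{\sigma_{\max}}{\nu}N,$$
so $T\ge T^*$.

If $T=T^*$, equality holds in Lemma 2 for every $a\in S$. Then $\hat z_a(l)=z_a^*b_a^l$ for some numbers $b_a$, and $\sum_{a\in S}z_a^*b_a^l=0$ for all $l\ge1$. Group the terms by the distinct nonzero values of $b_a$. Each group has positive weight, while the Vandermonde determinant forces each weight to be zero. Hence every $b_a$ is zero and $N=0$, a contradiction. □

### B.2 Global Convergence

*Proof of Theorem 4.* Each $T\sigma_j$ lies in $(0,2\pi)$, so $e^{iT\sigma_j}\ne1$ and $r_0<1$.

**The local phase.** The maps $G$ and $G_k$ fix $\mathbf z^*$. Since $G$ preserves $\mathcal Z_S$, its Jacobian at $\mathbf z^*$ preserves $E$. By Lemma A.1, its eigenvalues on $E$ are $1-\alpha+\alpha e^{\pm iT\sigma_j}$.

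For $a\notin S$, the identity $\mathbf u(\mathbf z^*)=T\mathbf K\mathbf z^*$ gives
$$G(\mathbf z)_a=z_a\big(e^{-\alpha T\delta_a}+O(\|\mathbf z-\mathbf z^*\|)\big).$$
The Jacobian on the affine hull of $\mathcal Z$ is therefore block triangular with spectral radius $r_0$. Choose a norm in which its operator norm is less than $r$. By Lemma A.2, there is a relatively open ball $U\subset\mathcal Z$ around $\mathbf z^*$ on which $G_k$ is $r$-Lipschitz in this norm for all large $k$.

**The global phase.** The set $\{V\le R\}\setminus U$ is compact, and by Theorem 3 it contains no fixed point of $\Phi_T$. By Proposition 1 and continuity, there is $\gamma>0$ such that $V(G(\mathbf z))\le V(\mathbf z)-2\gamma$ on this set. By Equation 3 and Lemma A.2, $V(G_k(\mathbf z))\le V(\mathbf z)-\gamma$ there for all large $k$.

Since $V\ge0$, every trajectory starting in $\{V\le R\}$ enters $U$ within $R/\gamma+1$ iterations. It then stays in $U$ and contracts by the factor $r$ at every iteration. Equivalence of norms gives the stated bound. □

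### B.3 Spurious Fixed Points

*Proof of Theorem 5.* Delete the actions outside $S$, so that $\mathbf A\mathbf y^*=\mathbf 0$ and $\mathbf A^T\mathbf x^*=\mathbf 0$. Let $\mathcal L$ be the compact convex set of sequences $(\mathbf z_s)_{s\in\mathbb Z/k\mathbb Z}$ of profiles with average $\mathbf z^*$. For such a sequence, define $\mathbf X_s$ and $\mathbf Y_s$ as the unique periodic sequences with mean zero that satisfy
$$\mathbf X_{s+1}-\mathbf X_s=\mathbf x_s-\mathbf x^*,\qquad\mathbf Y_{s+1}-\mathbf Y_s=\mathbf y_s-\mathbf y^*.$$
We minimize over $\mathcal L$ the continuous function
$$\Psi=\sum_{s,a}z_{s,a}\log z_{s,a}+\eta\,\mathcal B,$$
where summation by parts gives two expressions for the bilinear term:
$$\mathcal B=\sum_s(\mathbf x_s-\mathbf x^*)^T\mathbf A\mathbf Y_s=-\sum_s\mathbf X_{s+1}^T\mathbf A(\mathbf y_s-\mathbf y^*).$$

**A minimizer is an orbit.** A minimizer has no zero entry. Otherwise, moving a fraction $\epsilon$ towards the constant sequence $\mathbf z^*$ would change $\Psi$ by $c\,\epsilon\log\epsilon+O(\epsilon)<0$ for some $c>0$.

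The remaining constraints are linear, with one multiplier for each action and one for each player and time. By the two expressions for $\mathcal B$, each of the vectors
$$\log\mathbf x_s+\eta\mathbf A\mathbf Y_s,\qquad\log\mathbf y_s-\eta\mathbf A^T\mathbf X_{s+1}$$
is independent of $s$ up to a multiple of $\mathbf 1$. Taking differences in $s$ gives
$$\mathbf x_{s+1}=\mathbf x_s\oplus(-\eta\mathbf A\mathbf y_s),\qquad\mathbf y_{s+1}=\mathbf y_s\oplus\eta\mathbf A^T\mathbf x_{s+1}.$$
Thus $F_{\rm Alt}^k(\mathbf z_0)=\mathbf z_0$, and so $G_k(\mathbf z_0)=\mathbf z_0$ for every $\alpha$.

**A minimizer is not constant.** Let $\mathbf a,\mathbf b$ be unit left and right singular vectors of $\mathbf M$ with $\mathbf a^T\mathbf M\mathbf b=\sigma_{\max}$. They are orthogonal to $\sqrt{\mathbf x^*}$ and $\sqrt{\mathbf y^*}$, respectively. Put $\phi_s=\cos(2\pi s/k)$ and $\beta=2\sin(\pi/k)$. Then $\sum_s\phi_s=0$ and $\sum_s(\phi_{s+1}-\phi_s)^2=\beta^2\sum_s\phi_s^2$. For small $\epsilon$, the sequence
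$$\mathbf x_s=\mathbf x^*-\epsilon\beta\phi_s\operatorname{diag}(\mathbf x^*)^{1/2}\mathbf a,\qquad\mathbf y_s=\mathbf y^*+\epsilon(\phi_{s+1}-\phi_s)\operatorname{diag}(\mathbf y^*)^{1/2}\mathbf b$$
belongs to $\mathcal L$, and $\mathbf Y_s=\epsilon\phi_s\operatorname{diag}(\mathbf y^*)^{1/2}\mathbf b$. Its value of $\Psi$ minus that of the constant sequence is
$$\epsilon^2\beta(\beta-\eta\sigma_{\max})\sum_s\phi_s^2+O(\epsilon^3),$$
which is negative for small $\epsilon\ne0$. Hence a minimizer is not constant. Since $F_{\rm Alt}$ fixes $\mathbf z^*$, it follows that $\mathbf z_0\ne\mathbf z^*$.

Finally, one step changes $\log z_a$ by at most $2\eta\|\mathbf A\|_{\max}$, and $z_{s,a}\ge z_a^*$ for some $s$. This gives the lower bound on $\mathbf z_0$. □

*Proof of Corollary 6.* Theorem 4 covers $T<T^*$. For $T>T^*$, the set $\{\mathbf z\in\mathcal Z:\mathbf z\ge e^{-2T\|\mathbf A\|_{\max}}\mathbf z^*\}$ is compact and consists of fully mixed profiles. By Theorem 5, it contains a fixed point of $G_k$ other than $\mathbf z^*$ for every $k\ge2$. □

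### B.4 Spurious Attractors

*Proof of Lemma 7.* For a profile $\mathbf z$ near $\Gamma$, let $\mu=\sum_{a\notin S}z_a$, and let $\mathbf p\in E$ be the logits of its renormalized restriction to $S$. We regard $\Gamma$ as a curve in $E$. A superscript $+$ denotes the value after one Lookahead iteration. All estimates hold on a small fixed neighborhood of $\Gamma$ and for all large $k$, with constants independent of $k$.

The maps $\mathbf u_k$ are uniformly Lipschitz, and $\|\mathbf z-\mathbf z^*\oplus\mathbf p\|=O(\mu)$. With Lemma A.2, this gives
$$\mathbf p^+=(1-\alpha)\mathbf p+\alpha F^k(\mathbf p)+O(\mu),\qquad F^k(\mathbf p)=\Phi_T(\mathbf p)+O(\eta).\tag{7}$$

**The mass outside the support.** By Lemma A.1, $\mathbf u=T\mathbf K\mathbf z^*$ on $\Gamma$. So each $z_a$ with $a\notin S$ is multiplied by a factor close to $e^{-\alpha T\delta_a}$. Hence, for some $q<1$,
$$\mu^+\le q\mu.\tag{8}$$

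**The transverse directions.** Let $\theta\in\Gamma$ be the point nearest to $\mathbf p$. Put
$$\boldsymbol\xi=\mathbf p-\theta,\qquad e=H(\mathbf p)-H(\theta),\qquad\mathbf B_\theta=\nabla\Phi_T(\theta).$$
The value $H(\theta)$ is constant on $\Gamma$, and the matrices $\mathbf B_\theta$ are similar to one another. The vectors $\mathbf v(\theta)$ and $\mathbf n_\theta=\nabla H(\theta)$ are nonzero and orthogonal. Let $\mathbf Q_\theta$ be the orthogonal projector onto their orthogonal complement in $E$.

We have $\mathbf B_\theta\mathbf v(\theta)=\mathbf v(\theta)$, and conservation of $H$ gives $\mathbf n_\theta^T\mathbf B_\theta=\mathbf n_\theta^T$. Thus $\mathbf B_\theta$ is block triangular, and its compression to the range of $\mathbf Q_\theta$ carries exactly its eigenvalues other than $1$. By hypothesis,
$$\mathbf L_\theta=\mathbf Q_\theta\big((1-\alpha)\mathbf I+\alpha\mathbf B_\theta\big)\mathbf Q_\theta$$
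has spectral radius less than $1$.

Define $|\mathbf h|_\theta^2=\sum_{j\ge0}\|\mathbf L_\theta^j\mathbf h\|^2$. This quadratic form solves a nonsingular Lyapunov equation, so it depends smoothly on $\theta$. Since $|\mathbf L_\theta\mathbf h|_\theta^2=|\mathbf h|_\theta^2-\|\mathbf h\|^2$, the maps $\mathbf L_\theta$ contract these norms uniformly. Put $w=|\mathbf Q_\theta\boldsymbol\xi|_\theta$. From $\boldsymbol\xi\perp\mathbf v(\theta)$ and $e=\langle\mathbf n_\theta,\boldsymbol\xi\rangle+O(\|\boldsymbol\xi\|^2)$, we get
$$\boldsymbol\xi=\mathbf Q_\theta\boldsymbol\xi+O(|e|+\|\boldsymbol\xi\|^2),\qquad\|\boldsymbol\xi\|=\Theta(|e|+w).\tag{9}$$

Let $\ell=\|\boldsymbol\xi\|+\eta+\mu$. Equation 7 gives
$$\mathbf p^+-\theta=\big((1-\alpha)\mathbf I+\alpha\mathbf B_\theta\big)\boldsymbol\xi+O(\|\boldsymbol\xi\|^2+\eta+\mu).$$
In particular, $\theta^+-\theta$ and $\boldsymbol\xi^+$ are $O(\ell)$. As $\mathbf Q_\theta$ annihilates the tangent of $\Gamma$, we have $\mathbf Q_\theta(\theta^+-\theta)=O(\ell^2)$. Therefore
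$$\mathbf Q_{\theta^+}\boldsymbol\xi^+=\mathbf L_\theta\mathbf Q_\theta\boldsymbol\xi+O(|e|+\|\boldsymbol\xi\|^2+\eta+\mu).$$
Replacing $|\cdot|_\theta$ by $|\cdot|_{\theta^+}$ costs another $O(\ell^2)$. By Equation 9, the terms $O(\|\boldsymbol\xi\|^2)$ are absorbed on a small enough neighborhood. After enlarging $q<1$ if necessary,
$$w^+\le qw+C(|e|+\eta+\mu).\tag{10}$$

**The energy.** In the chart, a simultaneous step is $\mathbf p\mapsto\mathbf p+\eta\mathbf v(\mathbf p)$, and $\langle\nabla H,\mathbf v\rangle=0$. By Lemma A.2, the $k$ inner iterates stay in a fixed compact set on which $\mathbf v\ne\mathbf 0$. The Hessian of $H$ is positive definite, so each step raises $H$ by $\Theta(\eta^2)$. Hence $H(F^k(\mathbf p))-H(\mathbf p)$ is positive and $\Theta(\eta)$.

For the same reason, the gap in Jensen's inequality for $H$ at $(1-\alpha)\mathbf p+\alpha F^k(\mathbf p)$ is $\Theta(\|F^k(\mathbf p)-\mathbf p\|^2)$. Moreover,
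$$F^k(\mathbf p)-\mathbf p=(\mathbf B_\theta-\mathbf I)\boldsymbol\xi+O(\|\boldsymbol\xi\|^2+\eta).$$
The Jordan block hypothesis says that the kernel of $\mathbf B_\theta-\mathbf I$ is spanned by $\mathbf v(\theta)$, so $\|(\mathbf B_\theta-\mathbf I)\boldsymbol\xi\|=\Theta(\|\boldsymbol\xi\|)$. Combining these facts with Equations 7 and 9 gives constants $c,C>0$ such that
$$e+c\eta-C(|e|+w+\eta)^2-C\mu\ \le\ e^+\ \le\ e-ce^2+C\eta+C\mu.\tag{11}$$

**An invariant region.** Fix $q,c,C$ for which Equations 8, 10 and 11 hold. Choose $\beta\in(q^{1/3},1)$ and $J=2C/(\beta-q)$. Within the neighborhood of $\Gamma$, consider
$$\mathcal R=\big\{0\le e\le\epsilon,\quad w\le J(e+\eta),\quad\mu\le(e+\eta)^3\big\}.$$
We take $\epsilon$ small, and then $\eta$ small. On $\mathcal R$, the left side of Equation 11 is at least $e+c\eta-C'(e^2+\eta^2)$, with $C'$ independent of $\epsilon$ and $\eta$. Hence $e^+\ge\beta e$, and so $e^++\eta\ge\beta(e+\eta)$. Equations 10 and 8 now give
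$$w^+\le(qJ+2C)(e+\eta)=\beta J(e+\eta)\le J(e^++\eta),$$
$$\mu^+\le\beta^3(e+\eta)^3\le(e^++\eta)^3.$$
The right side of Equation 11 gives
$$e^+\le\chi(e)\overset{\rm def}{=}e-\tfrac c2e^2+2C\eta.$$
The function $\chi$ is increasing on $[0,\epsilon]$, and $\chi(\epsilon)\le\epsilon$. Also $\boldsymbol\xi^+=O(\epsilon+\eta)$, so the next iterate remains in the neighborhood. Thus $\mathcal R$ is forward invariant.

Comparison with the iterates of $\chi$ gives $\limsup_te^{(t)}\le2\sqrt{C\eta/c}$. By Equation 9 and the definition of $\mathcal R$, the distance to $\Gamma$ is eventually $O(\sqrt\eta)$. So is the step length, because $G$ is Lipschitz, fixes $\Gamma$ pointwise, and differs from $G_k$ by $O(\eta)$.

Finally, let $U$ consist of the fully mixed profiles in the neighborhood with $0<e<\epsilon$, $w<Je$ and $\mu<e^3$. This set is open, independent of $k$, and contained in $\mathcal R$. It is nonempty: move slightly from $\theta$ along $\mathbf n_\theta$, and then give a small enough mass to the actions outside $S$. □

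*Proof of Theorem 8.* Suppose $\Phi_{\tau(s)}(\mathbf p(s))=\mathbf p(s)$ along a smooth family in $E$, and put $\mathbf B(s)=\nabla\Phi_{\tau(s)}(\mathbf p(s))$. Writing $\mathbf v=\mathbf v(\mathbf p(s))$ and differentiating in $s$, we have
$$\mathbf B(s)\mathbf v=\mathbf v,\qquad(\mathbf B(s)-\mathbf I)\,\mathbf p'(s)=-\tau'(s)\,\mathbf v.\tag{12}$$
So $\mathbf B(s)$ has a Jordan chain of length two for the eigenvalue $1$ whenever $\mathbf p(s)\ne\mathbf 0$ and $\tau'(s)\ne0$.

**Part (a).** Since $0<\sigma_j/\sigma_1<1$ for $j\ge2$, Lemma A.3 provides such a family with $\tau(0)=T^*$. By Theorem 3, $\tau(s)>T^*$ for small $s\ne0$. As $\tau$ is analytic, $\tau'>0$ on some interval $(0,s_0)$.

The matrix $\mathbf B(0)$ has the eigenvalue $1$ twice. Its other eigenvalues $e^{\pm2\pi i\sigma_j/\sigma_1}$, $j\ge2$, lie on the unit circle and differ from $1$, so they satisfy $|1-\alpha+\alpha\lambda|<1$. By continuity, $2d-2$ eigenvalues of $\mathbf B(s)$ satisfy this inequality for small $s>0$. The remaining two form the Jordan block of Equation 12. Lemma 7 applies with $T=\tau(s)$, and these values fill an interval $(T^*,T^*+\epsilon)$.

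**Part (b).** By rational independence, $\sigma_1$ is simple, and the numbers $e^{\pm2\pi i\sigma_j/\sigma_1}$ with $j\ge2$ are distinct and are not roots of unity. After decreasing $s_0$, independently of $\alpha$, they continue to simple analytic eigenvalues $\lambda(s)$ of $\mathbf B(s)$ for $|s|\le s_0$. The spectrum of the real symplectic matrix $\mathbf B(s)$ is invariant under $\lambda\mapsto1/\bar\lambda$, so these simple eigenvalues remain on the unit circle.

For each integer $N\ge1$, the analytic function $\lambda(s)^N-1$ is nonzero at $s=0$. Hence, for all $s\in(0,s_0)$ outside a countable set, no $\lambda(s)$ is a root of unity. For such $s$, every power $\mathbf B(s)^N$ satisfies the hypotheses of Lemma 7 for every $\alpha$, so $N\tau(s)$ is trapping. The intervals $(N\tau(0),N\tau(s_0))$ overlap for large $N$ and cover a half-line.

**Part (c).** Here $E$ is a plane, and each level set $\{H=h\}$ with $h>0$ is a closed orbit. Parametrize these orbits by a ray $\mathbf p(s)=s\mathbf e$ with $s>0$, which is transversal to them. Their period $\tau(s)$ is analytic and tends to $T^*$ as $s\to0$.

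Along the flow, $|\frac d{dt}\log z_a|\le2\|\mathbf A\|_{\max}$. By Lemma A.1, an orbit of period $\tau$ therefore satisfies $z_a\ge e^{-2\tau\|\mathbf A\|_{\max}}z_a^*$. Hence $\tau(s)\to\infty$ as $s\to\infty$. So $\tau$ takes every value in $(T^*,\infty)$ and has at most countably many critical values. At every other value, Equation 12 and Lemma 7 apply, because $\mathbf B(s)$ has no further eigenvalues.

**Genericity.** Fix the support $S$. The invertible map $\Pi\mathbf K$ exchanges the two players' components of $E$, so each player has $d+1$ actions in $S$. Before normalization, the corresponding block of the payoff matrix is a smooth function of the value, the profile $\mathbf z^*$, and $\mathbf M$. These parameters range over a manifold of dimension $1+2d+d^2=(d+1)^2$.

For a fixed value and $\mathbf z^*$, the constraints $\mathbf M\sqrt{\mathbf y^*}=\mathbf 0$ and $\mathbf M^T\sqrt{\mathbf x^*}=\mathbf 0$ identify $\mathbf M$ with a $d\times d$ matrix having the same nonzero singular values. Almost every such matrix has rationally independent singular values. A smooth map between manifolds of equal dimension sends null sets to null sets, and there are finitely many supports. Thus the hypothesis of (b), and with it that of (a), holds almost everywhere. □
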